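# A short proof of the clustering condition for a union of subspaces of different dimensions with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashraphijuo and Wang gave a condition under which a subspace that fits many incomplete columns from a union of $K$ subspaces must be one of them. We give a short, self-contained proof by a parameter count and a moment bound, with no appeal to matrix completion theory. The printed statement needs a correction: the columns to be fitted must be specified independently of the sampling, and we give a counterexample otherwise. We prove the corrected statement for the whole original range of parameters, and remove the factor $K$ from the required number of columns.

**Keywords:** Subspace clustering; Missing data; Union of subspaces

## 1. Introduction

Data such as images or ratings are often modelled as the columns of a matrix with $n$ rows, each column lying in one of $K$ unknown subspaces. Subspace clustering asks which columns share a subspace. When entries are missing, a false subspace may fit many columns [3,5], so one needs conditions under which a fit can be trusted.

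Pimentel-Alarcón and Nowak [8] showed that $O(rn)$ columns per subspace suffice for independent subspaces of a common dimension $r$. Ashraphijuo and Wang [1, Theorem 3.4] treated dependent subspaces of dimensions $r_1\le\dots\le r_K$, using $K(r_K+1)(n-r_K+1)$ columns. They use the pigeonhole principle and three lemmas on ranks of completions to reduce the problem to the unique completion theorem of [7]. That theorem carries the difficulty: it rests on an algebraic analysis of finitely completable patterns and on the identifiability results of [6]. Tsakiris [9] pointed out flaws in that analysis and used Plücker coordinates to prove uniqueness among generic completions. Recent results for a single incoherent square matrix [4,10] concern a different regime, with order $r\log n$ samples per column rather than $\max\{r,\log n\}$.

In this paper we argue directly. A candidate subspace fits a column either because it agrees with that column's source on the sampled rows, or by accident. The agreements confine the candidate to a linear space. If that space has $m$ dimensions to spare, the candidate has $r_1m$ free parameters, so there are at most $r_1m$ accidents. But random samples are very unlikely to leave $m\ge1$ dimensions to spare when only $r_1m$ columns are discarded.

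Several ingredients are known. The confining spaces appear in [5,6]. Parameter counting is a standard route to generic uniqueness (see, e.g., [2]), and following a dimension as random samples arrive is also familiar (see, e.g., [4, Lemma 8]). Treating the lowest dimension first, and the final exclusion of columns from other sources, come from [1]. Our contribution is to count parameters inside the confining space and to match that count with a tail bound on its dimension.

## 2. Background

Let $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^n$ be distinct subspaces, the *sources*, of dimensions $1\le r_1\le\dots\le r_K$. They are fixed throughout, so any dependence between them is allowed. The matrix $\mathbf U$ has a set $\mathcal I_k$ of $c_k$ columns from $\mathcal S_k$. Column $j$ is denoted by $u_j$ and its source by $\mathcal S(j)$. The columns are independent, and each has a density on its source.

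Column $j$ is observed on a set of rows $\omega_j$, its *pattern*. The patterns are independent of each other and of $\mathbf U$. Each has size at least $l$ and is uniformly distributed given its size. This includes the model of [1], in which entries are kept independently with probability $p$, given that every column keeps at least $l$. A subscript $\omega$ denotes restriction to the rows in $\omega$. Logarithms are natural.

**Definition 2.1.** A subspace $T$ *fits* column $j$ if $(u_j)_{\omega_j}\in T_{\omega_j}$. It fits a set of columns if it fits each of them.

We assume the two genericity properties that are used in [1].

* **(G1)** Any $r_k$ rows of a basis matrix of $\mathcal S_k$ are linearly independent.
* **(G2)** If $r_k=r_1$, $k'\ne k$ and $|\omega|\ge l$, then $(\mathcal S_{k'})_\omega\not\subset(\mathcal S_k)_\omega$.

The first is listed at the start of Section 3 of [1]. The second is the full-rank assertion in the last paragraph of the proof of its Theorem 3.4. For $l>r_1$, both hold for almost every tuple of subspaces, and also for almost every nested chain.

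Here is the statement of [1] in our notation.

**Claim 2.2** ([1, Theorem 3.4]). *Put $N_0=K(r_K+1)(n-r_K+1)$. Suppose that $r_K\le n/6$, that $c_k\ge N_0$ for all $k$, and that*

$$l>\max\Big\{12\Big(\log\frac{n(r_K+1)}{\epsilon}+1\Big),\ 2r_K\Big\}.\tag{1}$$

*If an $r_1$-dimensional subspace $\bar{\mathcal S}$ fits $\bar c\ge N_0$ columns, then with probability at least $1-\epsilon$ there is a $k_0$ such that*

$$r_{k_0}=r_1,\qquad \bar{\mathcal S}=\mathcal S_{k_0},\qquad\text{and the columns fitted by }\bar{\mathcal S}\text{ are exactly those of }\mathcal I_{k_0}.\tag{2}$$

The proof in [1] treats the patterns of the fitted columns as uniformly random. This is justified when the $N_0$ columns are specified independently of the sampling. If they may be selected afterwards, as the printed wording allows, the claim is false (Example 4.1). We therefore fix an arbitrary set of columns in advance. Its sources need not be known, and $\bar{\mathcal S}$ may still depend on all the data.

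## 3. Main results

Write $r=r_1$, $b=n-r$ and $q=e^{-l/2}$, and assume $l\ge2r$. Call a column *low* if its source has dimension $r$. By (G1),

$$\dim\mathcal S(j)_{\omega_j}\ge r,\quad\text{with equality only if column }j\text{ is low}.\tag{3}$$

For a column $j$ and a set $A$ of columns, define

$$F_j=\{v\in\mathbb R^n: v_{\omega_j}\in\mathcal S(j)_{\omega_j}\},\qquad E_A=\bigcap_{j\in A}F_j,\qquad E_\emptyset=\mathbb R^n.$$

These spaces depend on the sources and the patterns, but not on the vectors $u_j$. The first lemma bounds the number of accidental fits in terms of $\dim E_A$, and the second bounds $\dim E_A$.

**Lemma 3.1.** *Almost surely, the following holds for every $r$-dimensional subspace $T$ and every set $J$ of columns that it fits. If $A=\{j\in J:T_{\omega_j}=\mathcal S(j)_{\omega_j}\}$, then*

$$T\subset E_A\qquad\text{and}\qquad|J\setminus A|\le r(\dim E_A-r).$$

**Proof.** The inclusion is immediate. For the inequality, fix the patterns, $J$ and $A$, for which there are finitely many choices, and put $d=r(\dim E_A-r)$. Every $r$-dimensional $T\subset E_A$ has a basis matrix $B(\theta)$ with $\theta\in\mathbb R^d$, where $B$ is one of finitely many affine maps. Indeed, we can write a basis of $T$ in coordinates on $E_A$ and normalize an invertible $r\times r$ submatrix to the identity.

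Suppose that $T$ fits $J$ and gives the set $A$, and let $j\in J\setminus A$. By (3), $\mathcal S(j)_{\omega_j}\not\subset T_{\omega_j}$. Hence some minor of $[B(\theta)\mid u]_{\omega_j}$ of order $1+\dim T_{\omega_j}$ is a nonzero linear form in $u\in\mathcal S(j)$. It vanishes at $u_j$, because $T$ fits column $j$. In a fixed basis of $\mathcal S(j)$, this equation expresses one coordinate of $u_j$ as a rational function of $\theta$ and the other coordinates of $u_j$.

Let $D=\sum_{j\in J}\dim\mathcal S(j)$. The point $(u_j)_{j\in J}\in\mathbb R^D$ thus lies in the image of one of finitely many fixed rational maps in $D+d-|J\setminus A|$ variables. If $|J\setminus A|>d$, these are smooth images of open sets of dimension less than $D$, so they have measure zero. □

**Lemma 3.2.** *Fix a set $A$ of $s$ low columns, and a subspace $V\subset\mathbb R^n$ that meets each of their sources in dimension at most $\delta$. For $1\le m\le b$,*

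$$\Pr\big[\dim(V\cap E_A)\ge\delta+m\big]\le n^m q^{ms/b}.$$

**Proof.** Start from $V$ and intersect with the spaces $F_j$, $j\in A$, one at a time. Let $E$ be the current space, let $x=\max\{\dim E-\delta,0\}$, and let $x'$ be the value of $x$ after the next column $j$.

List $\omega_j$ in random order, and reveal its size and the set $\alpha$ of its first $r$ elements. By (G1), each $v\in\mathbb R^n$ agrees on $\alpha$ with a unique $w\in\mathcal S(j)$. Put $\pi(v)=v-w$. The linear map $\pi$ has kernel $\mathcal S(j)$, and $v\in F_j$ exactly when $\pi(v)$ vanishes on $\omega_j$.

Since $\dim\pi(E)\ge x$, there is a set $P$ of $x$ rows, necessarily outside $\alpha$, such that the functionals $v\mapsto\pi(v)_i$, $i\in P$, are linearly independent on $E$. Those with $i\in\omega_j$ vanish on $E\cap F_j$, so $x'\le|P\setminus\omega_j|$.

The rest of $\omega_j$ is a uniform sample of at least $l/2$ of the $b$ rows outside $\alpha$. It misses a given $m$-subset of $P$ with probability at most $(1-m/b)^{l/2}\le q^{m/b}$. Therefore, given the earlier patterns,

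$$\mathbb E\binom{x'}{m}\le q^{m/b}\binom{x}{m}.$$

Initially $\binom xm\le n^m$. Iterate $s$ times and apply Markov's inequality. □

**Theorem 3.3.** *Let $0<\epsilon<1$ and $N=(r_1+1)(n-r_1)$, and suppose that*

$$l\ge\max\{8\log(N/\epsilon),\ 2r_1\}.\tag{4}$$

*Fix any set $J$ of at least $N$ columns. With probability at least $1-\epsilon$, every $r_1$-dimensional subspace $\bar{\mathcal S}$ that fits $J$ satisfies (2) for some $k_0$.*

**Proof.** We may assume $|J|=N$. From (4) and $l\le n$ we get $q\le\epsilon/N^4$, $N\ge2b\ge n$ and $b\ge2$. We show that each of the following fails with probability at most $\epsilon/2$.

* **(a)** For $1\le m\le b$, every set $A\subset J$ of $N-rm$ low columns has $\dim E_A<r+m$.
* **(b)** If $J$ consists of low columns from more than one source, then $\dim E_J<r$.

For (a), fix $m$ and put $s=N-rm\ge b$ and $t=ms/b\ge m$. Since $s+rm=N$, we have $\min\{s,rm\}\le2srm/N\le2t$. There are thus at most $\binom Ns\le N^{2t}$ sets $A$. By Lemma 3.2 with $V=\mathbb R^n$ and $\delta=r$, the probability that one of them violates (a) is at most

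$$N^{2t}n^mq^t\le(N^3q)^t\le\epsilon/N.$$

Summing over the $b\le N/2$ values of $m$ gives at most $\epsilon/2$.

For (b), take $i,j\in J$ from different sources and condition on their patterns. By (G2), $V=F_i\cap F_j$ contains no source. Apply Lemma 3.2 to the other $N-2\ge b$ columns, with $\delta=r-1$ and $m=1$. It bounds the failure probability by $nq\le\epsilon/2$.

Now suppose that (a), (b) and the conclusion of Lemma 3.1 hold, and let $\bar{\mathcal S}$ fit $J$. Take the set $A$ of Lemma 3.1 for $T=\bar{\mathcal S}$, and put $m=\dim E_A-r\ge0$. The columns of $A$ are low by (3), and $|A|\ge N-rm$. If $m\ge1$, any $N-rm$ of them violate (a). Hence $m=0$, which gives $A=J$ and $\bar{\mathcal S}=E_J$.

By (b), all columns of $J$ come from one source $\mathcal S_{k_0}$, of dimension $r$. Since $\mathcal S_{k_0}\subset E_J$, we get $\bar{\mathcal S}=\mathcal S_{k_0}$, and this subspace fits all of $\mathcal I_{k_0}$. By (G2), it fits any other column only if that column lies in a proper subspace of its source, determined by $k_0$ and the pattern. This has probability zero. □

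**Remark 3.1.** Theorem 3.3 covers all the parameters of Claim 2.2. The function $(x+1)(n-x)$ increases on $[0,n/6]$, so $N\le N_0$. Also $N\le n(r_K+1)$, so (1) implies (4). The new bounds involve neither $K$ nor $r_K$, and no lower bound on the individual $c_k$ is needed.

**Remark 3.2.** For $K=1$, Theorem 3.3 determines the column space, and (G1) then determines every column. The unique completion theorem, in the form quoted in [1, Theorem 2.1], is therefore a consequence of our argument.

As in [1], one can remove the identified columns and pass to the next dimension.

**Corollary 3.4.** *Suppose that (G2) holds whenever $k\ne k'$ and $r_k\le r_{k'}$, and that $l\ge\max\{8\log(n(r_K+1)/\epsilon),2r_K\}$. Let $K'\le K$, and fix disjoint sets of columns $J_1,\dots,J_{K'}$ with $|J_i|\ge(r_i+1)(n-r_i)$. With probability at least $(1-\epsilon)^{K'}$, the following holds.*

*Whenever $\bar{\mathcal S}_1,\dots,\bar{\mathcal S}_{K'}$ have dimensions $r_1,\dots,r_{K'}$, and each column of $J_i$ is fitted by $\bar{\mathcal S}_i$ but by no earlier subspace, these subspaces are distinct sources. Moreover, the columns first fitted by $\bar{\mathcal S}_i$ are exactly those drawn from it.*

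**Proof.** Let $M_i$ be the set of columns whose sources have dimension at least $r_i$. For each $i$ with $J_i\subset M_i$, apply Theorem 3.3 to the submatrix $M_i$. The events (a) and (b) depend only on the patterns in $J_i$, so all these applications succeed with probability at least $(1-\epsilon)^{K'}$.

Suppose inductively that $\bar{\mathcal S}_1,\dots,\bar{\mathcal S}_{i-1}$ are distinct sources. They include all sources of dimension below $r_i$, so together they fit every column outside $M_i$. Hence $J_i\subset M_i$, and $\bar{\mathcal S}_i$ is a source that fits only its own columns within $M_i$. It is a new source because it fits $J_i$. Its columns lie in $M_h$ for every $h<i$, so no earlier subspace fits them. □

## 4. Numerical examples

We use the sizes from [1, Section 4]: $n=1000$, $K=3$ and $c_1=c_2=c_3=600000$. Take all dimensions equal to $10$ and $\epsilon=0.01$. Claim 2.2 asks for $32703$ fitted columns with $179$ samples each. Theorem 3.3 asks for $10890$ columns with $112$ samples each.

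The following calculations show why the conventions of Section 2 are needed. Take $p=1/2$ and $l=200$. By Hoeffding's inequality, the probability that some column has fewer than $l$ samples is at most $1.8\cdot10^6e^{-180}$, so the conditioning is negligible. Let $\Delta=\operatorname{diag}(2,1,\dots,1)$.

**Example 4.1 (the literal claim is false).** Choose the sources independently and uniformly, and put $\bar{\mathcal S}=\Delta\mathcal S_1$. This subspace fits every column of $\mathcal I_1$ whose first entry is missing.

Almost surely it fits no other column of $\mathcal I_1$. Indeed, suppose $u_\omega=(\Delta v)_\omega$ with $u,v\in\mathcal S_1$ and $1\in\omega$. Then $u$ and $v$ agree on $\omega\setminus\{1\}$, so $u=v$ by (G1). The first entry of $u$ must then be zero, which has probability zero.

By Chebyshev's inequality, with probability above $0.99$ the first entry is missing in between $200000$ and $400000$ columns of $\mathcal I_1$. Then $\bar{\mathcal S}$ fits far more than $32703$ columns but only part of $\mathcal I_1$, so (2) fails. Letting $c_1$ grow defeats any threshold that does not depend on the $c_k$.

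**Example 4.2 ((G2) cannot be dropped).** Take instead $\mathcal S_2=\Delta\mathcal S_1$. The sources are distinct and satisfy (G1). The subspace $\mathcal S_1$ fits any prescribed $J\subset\mathcal I_1$, but it also fits every column of $\mathcal I_2$ whose first entry is missing. Again (2) fails with high probability.

## 5. Conclusions

The clustering condition of [1] is false if the fitted columns may be selected after sampling. For any set of columns specified independently of the sampling, it follows from two elementary lemmas, under the genericity properties already used in [1]. The same argument shows that $(r_1+1)(n-r_1)$ columns suffice, whatever the number and dimensions of the other subspaces.
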